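# On finding an optimal ranked biclique by random seeding: a row-by-row proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The BSC algorithm of Shaham, Yu and Li searches an $m\times n$ boolean matrix by expanding random seeds of $k$ rows into bicliques. Suppose that a biclique maximizing the rank $|I|(1/\gamma)^{|J|}$ has at least $\alpha m+k$ rows, where $0<\alpha,\gamma<1$. Their main theorem states that if $k>\log(2n)/\log(1/\gamma)$, then $2\ln 2/\alpha^k$ iterations find this biclique with probability at least $1/2$. We prove the theorem, with the same constants, by one short induction on the number of rows left to draw. The proof needs no preliminary theorem on discriminating sets and no hypergeometric estimates. For fixed $\alpha$ and $\gamma$, the same induction shows that seeds of size $\mathcal O(\log\log m)$ suffice. The row bound is a hypothesis on the maximizer: if it is instead imposed as a constraint on the maximization, the theorem is false.

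**Keywords**—*Biclique; Subspace clustering; Monte Carlo algorithm; Discriminating set; Data mining*

## 1 Introduction.

Many data mining tasks ask for a large group of objects with many attributes in common. In a table of customers and products, for example, one may look for many customers who all bought the same collection of products. Such a pattern is a biclique.

**DEFINITION 1.** *Let $X$ be the $m\times n$ adjacency matrix of a bipartite graph, with rows indexed by one side and columns by the other. A biclique is a pair $(I,J)$ of a row set and a column set such that $X_{i,j}=1$ for all $i\in I$ and $j\in J$.*

Two measures of the quality of a biclique appear in the work of Shaham, Yu and Li [11].

1. The number of edges, $|I||J|$. The corresponding decision problem is NP-complete [8]. Their experiments concern this measure.
2. The rank, $|I|(1/\gamma)^{|J|}$, for a fixed $0<\gamma<1$. Their theorems concern this measure, and so do ours.

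We give a simpler proof of their main result [11, Theorem 3.2], which guarantees that the Biclique Subspace Clustering (BSC) algorithm finds an optimal biclique that has sufficiently many rows. The idea is to draw the seed one row at a time and to keep track of a single number, the count of unwanted columns that the seed has not yet ruled out. Each draw from the rows of the target biclique multiplies this count by at most $\gamma$ on average. The probability of success has a lower bound that is linear in the count, so an induction finishes the proof.

Section 2 discusses earlier work. Section 3 contains the algorithm, the proof, the extension to shorter seeds and the run-time. Section 4 gives two examples, and Section 5 compares the proof with the original one.

## 2 Related Work.

The relevant literature falls into three groups: (i) Monte Carlo subspace clustering; (ii) first-moment arguments; and (iii) bounds for small generating sets.

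In the first group, Procopiuc et al. [9] introduced the rank function and the use of a *discriminating set*, a small sample of a cluster that determines its columns. Related algorithms are due to Murali and Kasif [6], Melkman and Shaham [5], and Olson and Lyons [7]. We take from [9, 11] the observation that a column outside an optimal cluster fits at most a $\gamma$-fraction of its rows. We prove it again where it is used.

In the second group, counting the common neighbours of a random set in expectation is the basic step of dependent random choice [2]. Following a linear estimate through a sequence of choices goes back to Erdős and Selfridge [1], and underlies Raghavan's pessimistic estimators [10]. Our induction is an instance of this technique.

In the third group, Marx [4] generates a solution of the closest substring problem from a few input substrings. The first leaves few wrong positions, and each later one removes a constant fraction of them. Our Theorem 3.2 follows the same pattern. Its first step is the elementary fact that a small spread family contains only small sets; see [3] for spread families.

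The closest work is [11] itself, which adapts the two-stage analysis of [9]. The first stage shows that a random subset of the optimal rows is likely to be discriminating. It uses a lemma on single columns, a hypergeometric estimate and a union bound. The second stage uses another hypergeometric estimate to show that the seed falls among the optimal rows often enough. The earlier analyses of such algorithms known to us share this two-stage form.

## 3 Finding an Optimal Biclique.

Subsection 3.1 recalls the algorithm, Subsection 3.2 proves its guarantee, and Subsection 3.3 derives the run-time. No result from the literature is used in the proofs.

### 3.1 The BSC Algorithm.

---

**Algorithm 1**: BSC [11].

**Input:** an $m\times n$ boolean matrix $X$, a seed size $1\le k\le m$, and a number of iterations $N$.

**Output:** a list of bicliques.

Repeat $N$ times, independently:

1. Choose a uniformly random set $P$ of $k$ rows.
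2. Let $J$ be the set of columns with a one in every row of $P$.
3. Let $I$ be the set of rows with a one in every column of $J$.
4. Append $(I,J)$ to the list.

---

REMARK 1. Step 1 can be carried out by $k$ successive draws, each uniform among the rows not yet drawn. We view it this way throughout.

### 3.2 Optimality of the Algorithm.

Fix $0<\alpha,\gamma<1$ and $0\le\beta<1$.

**DEFINITION 2.** *The rank of a biclique $(I,J)$ is $|I|(1/\gamma)^{|J|}$. A biclique is optimal if it has maximum rank among the bicliques with at least $\beta n$ columns.*

Taking $\beta=0$ gives the unrestricted maximum. The lower bound on the number of rows will be a hypothesis on the optimal biclique, and does not restrict its competitors. The wording in [11] also admits a second reading, but the proof there requires this one, and Example I shows that the theorem fails under the other.

The following is Theorem 3.2 of [11], with the seed size from their Theorem 3.1 written into the statement.

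**THEOREM 3.1.** *Let $(I^*,J^*)$ be an optimal biclique with $|I^*|\ge\alpha m+k$. If $k>\log(2n)/\log(1/\gamma)$ and $N\ge 2\ln 2/\alpha^k$, then the list returned by BSC contains $(I^*,J^*)$ with probability at least $1/2$.*

*Proof.* Consider one iteration, and say that it *succeeds* if it produces $(I^*,J^*)$. A *survivor* is a column outside $J^*$ with a one in every row drawn so far. We prove the following by induction on $r$.

> $(\ast)$ If the rows drawn so far lie in $I^*$, there are $c$ survivors, and $r$ draws remain, then the iteration succeeds with probability at least $\alpha^r(1-\gamma^r c)$.

Let $r=0$. If $c\ge1$, there is nothing to prove. If $c=0$, then $J=J^*$, so $I\supseteq I^*$, and optimality gives $I=I^*$.

Let $r\ge1$. At least $\alpha m$ rows of $I^*$ are undrawn, so the next row lies in $I^*$ with probability at least $\alpha$. Given that it does, each survivor $j$ survives this draw with probability at most $\gamma$. Otherwise $j$ would have ones in more than a $\gamma$-fraction of the undrawn rows of $I^*$ and in all the drawn rows, hence in more than $\gamma|I^*|$ rows of $I^*$. These rows and the columns $J^*\cup\{j\}$ would form a biclique of higher rank.

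The new number of survivors therefore has conditional mean at most $\gamma c$. Averaging $(\ast)$ for $r-1$ over the row drawn, we find that the probability of success is at least
$$\alpha\cdot\alpha^{r-1}\bigl(1-\gamma^{r-1}\cdot\gamma c\bigr)=\alpha^r(1-\gamma^r c).$$
This proves $(\ast)$.

Initially $r=k$ and $\gamma^k c\le\gamma^k n<1/2$, so each iteration succeeds with probability at least $\alpha^k/2$. All $N$ iterations fail with probability at most $e^{-N\alpha^k/2}\le1/2$. $\square$

REMARK 2. The preliminary result [11, Theorem 3.1] is a by-product. Draw the seed from $I^*$ alone, and run the same induction with $1$ in place of $\alpha$. With probability at least $1-\gamma^k n$ no survivor remains, which is to say that the seed is discriminating.

The proof of $(\ast)$ did not use the lower bound on $k$. Applying $(\ast)$ after the first draw, instead of before it, removes the dependence of the seed size on $n$.

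**THEOREM 3.2.** *Let $(I^*,J^*)$ be an optimal biclique with $|I^*|\ge\alpha m+k$, and put $\ell=\log m/\log(1/\gamma)$. If $k\ge1$, $\gamma^{k-1}\ell\le1/2$ and $N\ge2\ln2/\alpha^k$, then the list returned by BSC contains $(I^*,J^*)$ with probability at least $1/2$.*

*Proof.* The first row drawn lies in $I^*$ with probability at least $\alpha$. Suppose that it does, and that it leaves $c$ survivors. This row alone forms a biclique with $J^*$ and the survivors. By optimality,
$$(1/\gamma)^{|J^*|+c}\le|I^*|(1/\gamma)^{|J^*|}\le m(1/\gamma)^{|J^*|},$$
so $c\le\ell$. By $(\ast)$ with $r=k-1$, an iteration succeeds with probability at least $\alpha\cdot\alpha^{k-1}(1-\gamma^{k-1}\ell)\ge\alpha^k/2$. Again all iterations fail with probability at most $e^{-N\alpha^k/2}\le1/2$. $\square$

### 3.3 Run-time.

Treat $\alpha$ and $\gamma$ as constants, and put $\theta=\log\alpha/\log\gamma$, so that $\alpha^{-k}=(\gamma^{-k})^\theta$. An iteration takes $\mathcal O(mn)$ time. Choose the smallest $k$ and $N$ that the relevant theorem allows, and assume that $|I^*|\ge\alpha m+k$ for this $k$.

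- In Theorem 3.1, $\gamma^{-k}=\mathcal O(n)$. The total time is $\mathcal O(mn^{1+\theta})$, which is the polynomial bound of [11].
- In Theorem 3.2, $\gamma^{-k}=\mathcal O(\log m)$. Thus $k=\mathcal O(\log\log m)$, and the total time is $\mathcal O(mn(\log m)^\theta)$.

## 4 Examples.

*Example I: The Row Bound as a Constraint.*

Suppose that "optimal" instead meant of maximum rank among the bicliques with at least $\beta n$ columns *and* at least $\alpha m+k$ rows. Take $\alpha=\beta=\gamma=1/2$, $m=18$, $n=32$ and $k=7$, so that $k>\log_2(2n)=6$. Let
$$X=\begin{pmatrix}A&A-\mathrm{Id}\\0&0\end{pmatrix},$$
where $A$ is the $16\times16$ all-ones matrix and the last two rows are zero.

The constraints require at least 16 rows and 16 columns, and the block $A$ is the only biclique that meets them. A seed containing a zero row gives $J=\emptyset$, and every other seed gives $|J|=16+9=25$. Hence BSC never returns $A$, however large $N$ is.

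Under this reading, both Lemma 3.1 and Theorem 3.2 of [11] are therefore false. The guarantee is restored if $\gamma|I^*|\ge\alpha m+k$. In that case both competitors in the proof of our Theorem 3.1 meet the constraints, and the proof applies unchanged.

*Example II: The Size of the Seed.*

Let $m=n=10^6$ and $\alpha=\gamma=1/2$. Theorem 3.1 asks for $k=21$ and about $2.9$ million iterations. In Theorem 3.2 we have $\ell<20$, so $k=7$ and $178$ iterations suffice.

## 5 Discussion, Conclusions and Future Work.

The proof in [11] passes through a lemma and two theorems. It bounds two hypergeometric probabilities, one from above and one from below, takes a union bound over the columns, and then combines the two stages. The statement $(\ast)$ replaces this structure with one induction whose only calculation is a single line. No probability involving several draws is computed directly, and sampling without replacement is handled by the observation that a survivor has a one in every row already drawn.

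The argument is still a first-moment argument, and it retains the one-column comparison of [9] and the final repetition step. The simplification lies in what connects these two steps. Because $(\ast)$ holds for every partial seed inside $I^*$, it also gives the shorter seeds of Theorem 3.2, which we have not seen stated for BSC.

Neither theorem gives a guarantee for the number of edges $|I||J|$. It would be useful to identify natural classes of graphs on which a row-by-row analysis gives such a guarantee.
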